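# The Posterior distribution of the Likelihood Ratio as a p-value outside the invariant frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempster's Posterior distribution of the Likelihood Ratio (PLR) is a Bayesian tool for testing a simple hypothesis against a composite one. In 2014, Smith and Ferrari proved that it equals a frequentist p-value, for a finite sample, when the sample space and the parameter space are copies of one group and the prior is the right Haar measure. We extend this equality to models on which no group acts transitively. For regular exponential families of any dimension with a smooth prior, we give necessary and sufficient conditions for it. The generalized likelihood ratio must be a pivot, and the prior must be invariant under the Markov kernel that sends a parameter to its maximum likelihood estimator. The first condition alone holds exactly when the PLR of the flat prior is a fixed increasing function of the p-value.

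Two classes of models are then settled, even when the test statistic is arbitrary and an error $o(n^{-2})$ is allowed. Among one-parameter regular exponential families, only the normal and gamma families can be reconciled, and we list their smooth priors. A Gaussian graphical model can be reconciled if and only if its graph is chordal.

## 1. Introduction

### 1.1. Testing a simple hypothesis

A dataset $x_0$ is drawn from a density $p(x|\theta)$, and $H_0:\theta=\theta_0$ is tested against an unrestricted alternative. The frequentist chooses a statistic $T$ whose small values speak against $H_0$, for instance the Generalized Likelihood Ratio
$$\mathrm{GLR}(x)=\frac{p(x|\theta_0)}{\sup_\theta p(x|\theta)} .$$
As in Smith and Ferrari (2014), we orient the p-value so that large values lead to rejection: it is $\Pr(T(x_0)\le T(X)\mid\theta_0)$. Bayes factors and posterior probabilities of $H_0$ are well known to disagree with p-values in this problem.

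### 1.2. The PLR

Given a possibly improper prior $\Pi$ with a proper posterior, Dempster (1973) proposed to report
$$\mathrm{PLR}(x_0,\zeta)=\Pr\big(p(x_0|\theta_0)\le\zeta\,p(x_0|\theta)\mid x_0\big),\qquad\zeta>0. \tag{1}$$
The main theorem of Smith and Ferrari (2014) is the equality
$$\mathrm{PLR}(x_0,\zeta)=\Pr\big(T(x_0)\le\zeta\,T(X)\mid\theta_0\big), \tag{2}$$
where $T(x)=p(x|\theta_0)f(x)$ is a weighted likelihood. At $\zeta=1$ the right side is a p-value. They assume that the model is invariant under a group isomorphic to the parameter space and to the space of a sufficient statistic, and that $\Pi$ is the right Haar prior.

### 1.3. Questions addressed here

Smith and Ferrari remark that a substantially wider frame may be hard to find, and they do not examine whether their conditions are necessary. We address both points.

Section 2 extends (2) beyond invariant models (Theorem 1) and characterizes it in regular exponential families (Theorem 2). It also shows that a purely frequentist property of the model yields (2) up to a fixed change of scale (Theorem 3). Section 3 allows an arbitrary test statistic and classifies the one-parameter families and the Gaussian graphical models. Section 4 concludes. The proofs are in the appendices.

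## 2. Equality between the PLR and a frequentist p-value

### 2.1. Previous reconciliation results

Dempster (1973) found the equality for a normal mean, and Aitkin (1997) showed that it holds asymptotically in regular models. The finite-sample theorem of Smith and Ferrari belongs to the theory of right Haar priors begun by Fraser (1961) and Stein (1965).

The most general exact result we know is that of Martin (2023, Theorem 1; 2025, Theorem 3), stated for inferential models. It replaces the sufficient statistic by conditioning on an ancillary statistic. It still identifies the parameter space with a group that leaves the model invariant, and it gives a sufficient condition only.

Without invariance, the literature on matching priors gives a differential equation under which posterior likelihood regions have coverage error $o(n^{-1})$ (Bickel and Ghosh, 1990; Ghosh and Mukerjee, 1991; Severini, 1991). In an exponential family the flat prior always solves this equation, so that order cannot tell which models admit an exact equality.

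### 2.2. New reconciliation results

Our first result asks only for invariance of successive conditional models, under actions that may depend on the earlier data. Write $x=(x_1,\dots,x_r)$ and $\theta=(\theta_1,\dots,\theta_r)\in\Theta_1\times\dots\times\Theta_r$. Suppose that
$$p(x|\theta)=\prod_{j=1}^r p_j(x_j|x_{<j},\theta_j),\qquad \Pi=\Pi_1\otimes\dots\otimes\Pi_r .$$
All spaces are standard Borel, and all maps are measurable.

**Theorem 1.** *For each $j$, let $\mathcal G_j$ be a locally compact second countable group with left Haar measure $H^l_j$. Let $g_j(x_{\le j})\in\mathcal G_j$ and $a_j(x_{\le j})$ be statistics, let $\gamma_j(\theta_j,x_{<j})\in\mathcal G_j$, and put $u_j=\gamma_j^{-1}g_j$. Assume that:*

1. *Under $\theta$ and given $x_{<j}$, the pair $(u_j,a_j)$ has a density $f_j(\cdot,\cdot\,|a_{<j})$ with respect to the product of $H_j^l$ and a fixed $\sigma$-finite measure. This density is free of $\theta$ and depends on $x_{<j}$ only through $a_{<j}$.*
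2. *$p_j(x_j|x_{<j},\theta_j)$ equals $f_j(u_j,a_j|a_{<j})$ times a positive function of $x_{\le j}$.*
3. *For each $x_{<j}$, the image of $\Pi_j$ under $\gamma_j(\cdot,x_{<j})$ is a right Haar measure.*

*Let $a=(a_1,\dots,a_r)$, and let $T(x)$ be $\prod_j f_j(u_j,a_j|a_{<j})$ evaluated at $(x,\theta_0)$. If the marginal density at $x_0$ is finite and positive, then for all $\zeta>0$*
$$\mathrm{PLR}(x_0,\zeta)=\Pr\big(T(x_0)\le\zeta\,T(X)\mid a(X)=a(x_0),\ \theta_0\big). \tag{3}$$
*In particular, (2) holds when $a$ is constant.*

The theorem of Smith and Ferrari is the case $r=1$ with $a$ constant, and Martin's setting is the case $r=1$. For $r\ge2$ the full model need not be invariant under any transitive group (Section 2.3).

For necessary conditions we turn to exponential families, the natural setting for a sufficient statistic of fixed dimension. We observe $n$ independent vectors with density $e^{\langle\theta,y\rangle-\kappa(\theta)}$ with respect to a measure on $\mathbb R^d$ that is not carried by a hyperplane. The family is *regular*: $\Theta=\{\kappa<\infty\}$ is open and nonempty.

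From now on $X$ is the sample mean. The map $m=\nabla\kappa$ is a diffeomorphism from $\Theta$ onto the interior $M$ of the convex support, and its inverse $\hat\theta$ is the maximum likelihood estimator. Put
$$V(x)=\kappa''(\hat\theta(x)),\qquad J=(\det V)^{-1/2},\qquad D(x,\theta)=\kappa(\theta)-\kappa(\hat\theta(x))-\langle x,\theta-\hat\theta(x)\rangle ,$$
so that $\mathrm{GLR}(x)=e^{-nD(x,\theta_0)}$. We use three terms.

- The GLR is a *pivot* if the law of $D(X,\theta)$ under $\theta$ does not depend on $\theta$.
- A prior is *smooth* if $\Pi(d\theta)=q(\theta)d\theta$ with $q$ positive and $C^\infty$.
- A size $n$ is *admissible* if $X\in M$ almost surely and the posterior is proper at every $x\in M$. All larger sizes are then admissible.

The requirement $X\in M$ holds whenever $X$ has a Lebesgue density.

**Theorem 2.** *Consider a regular exponential family and a smooth prior with at least one admissible size. The following are equivalent.*

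*(a) For one admissible $n$ and some weight $f:M\to(0,\infty)$, equality (2) holds at $\zeta=1$ with $T(x)=p(x|\theta_0)f(x)$, for all $x_0\in M$ and $\theta_0\in\Theta$.*

*(b) For every admissible $n$, equality (2) holds with $T=\mathrm{GLR}$, for all $x_0\in M$, $\theta_0\in\Theta$ and $\zeta>0$.*

*(c) There is a function $v$ such that, for all $x\in M$, $\theta\in\Theta$ and $\rho>0$,*
$$\int_{\{y\,:\,D(y,\theta)\le\rho\}}J(y)\,dy=v(\rho),\qquad \Pi\{\theta':D(x,\theta')\le\rho\}=q(\hat\theta(x))\,J(x)\,v(\rho). \tag{4}$$

*(d) For every admissible $n$, the GLR is a pivot and*
$$\int\Pr(\hat\theta(X)\in B\mid\theta)\,\Pi(d\theta)=\Pi(B)\quad\text{for all Borel }B\subset\Theta. \tag{5}$$

Thus an equality at one sample size and at the single threshold $\zeta=1$ propagates to all admissible sizes and all thresholds. In (d), the pivot property takes the place of the group, and (5) takes the place of the Haar measure.

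The next theorem shows that the pivot property alone has an exact Bayesian meaning, with an explicit prior.

**Theorem 3.** *Consider a regular exponential family, a size $n$ for which $X\in M$ almost surely, and the flat prior $d\theta$. The GLR is a pivot if and only if there is an increasing homeomorphism $\Psi$ of $[0,1]$ such that*
$$\mathrm{PLR}(x_0,\zeta)=\Psi\Big(\Pr\big(\mathrm{GLR}(x_0)\le\zeta\,\mathrm{GLR}(X)\mid\theta_0\big)\Big) \tag{6}$$
*for all $x_0\in M$, $\theta_0\in\Theta$ and $\zeta>0$. For the "if" part, it is enough that (6) hold at $\zeta=1$.*

### 2.3. Examples

Let $\kappa_{ij},\kappa_{ijk},\dots$ be the derivatives of $\kappa$, and let $(\kappa^{ij})$ be the inverse of $(\kappa_{ij})$. With summation over repeated indices, put
$$\lambda_4=\kappa_{ijkl}\kappa^{ij}\kappa^{kl},\qquad \lambda_{13}=\kappa_{ijk}\kappa_{rst}\kappa^{ij}\kappa^{kr}\kappa^{st},\qquad \lambda_{23}=\kappa_{ijk}\kappa_{rst}\kappa^{ir}\kappa^{js}\kappa^{kt}.$$

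**Remark 1.** *If a regular exponential family is invariant under a group acting transitively on $\Theta$, then $\lambda_{13}$ is constant.*

*A two-parameter family without a transitive group.* Let $Y_1$ be gamma with known shape $k$ and rate $\tau$. Given $Y_1$, let $Y_2$ be normal with mean $\eta(1+Y_1)$ and variance $1+Y_1$. Conditional constructions of this kind appear in Barndorff-Nielsen and Blæsild (1988). The family is regular, with
$$\theta=(-\tau-\eta^2/2,\ \eta),\qquad \kappa=-k\log\tau+\eta^2/2 .$$
For one observation and the prior $d\tau\,d\eta/\tau$, Theorem 1 applies with the pivots $\tau Y_1$ and $Y_2/\sqrt{1+Y_1}-\eta\sqrt{1+Y_1}$. By Theorem 2, (2) then holds for every $n$.

Here $V_{11}=x_1^2/k$ and $\det V=x_1^2(1+x_1)/k$. Therefore
$$\lambda_{13}=V_{11}\,(\partial_{x_1}\log\det V)^2=\frac1k\Big(2+\frac{x_1}{1+x_1}\Big)^2,$$
which is not constant. Appending independent normal coordinates gives such an example in every dimension $d\ge2$.

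*Recursive regressions.* Let $y_1,\dots,y_r\in\mathbb R^n$ satisfy $y_j=Z_j\beta_j+\sigma_j\varepsilon_j$, where $Z_j$ consists of $k_j<n$ prescribed earlier columns. The vectors $\varepsilon_j$ are independent, with known spherical densities $h_j(|\varepsilon|^2)$.

Take $\mathcal G_j=\mathbb R^{k_j}\times(0,\infty)$ with product $(z,s)(z',s')=(z+sz',ss')$. Its left and right Haar measures are $s^{-k_j-1}dz\,ds$ and $s^{-1}dz\,ds$. Let $R_j=(Z_j^\top Z_j)^{1/2}$, let $\hat\beta_j$ be the least squares estimator, and let $s_j$ be the norm of the residual. Put
$$g_j=(R_j\hat\beta_j,s_j),\qquad\gamma_j=(R_j\beta_j,\sigma_j).$$
By spherical symmetry, whatever the earlier columns, $u_j=(z,s)$ has a left Haar density proportional to $s^nh_j(|z|^2+s^2)$. This expression equals $s_j^n\,p_j$. Hence (2) holds for the prior
$$\prod_j d\beta_j\,d\sigma_j/\sigma_j . \tag{7}$$
For Gaussian errors $T$ is a constant multiple of the GLR. This covers the Gaussian model of every directed acyclic graph.

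*The role of $\Psi$.* For a normal sample with unknown mean and variance, $2nD=z^2+w-n-n\log(w/n)$ with $z$ standard normal. The variable $w$ is $\chi^2_{n-1}$ in repeated sampling and $\chi^2_{n+3}$ under the posterior of the flat prior on the canonical parameter. The two means of $2nD$ differ by $4/(n^2-1)$, so $\Psi$ cannot be omitted from (6).

### 2.4. Connection to exact saddlepoint formulas

The pivot property amounts to exactness of the renormalized saddlepoint density of $X$ (Lemma 3). That exactness makes the deviance a pivot is familiar from proper dispersion models (Jørgensen, 1997). For $d=1$, Daniels (1980) showed that the exact cases are the normal, gamma and inverse Gaussian families. The last one is not regular.

Theorem 3 needs no such classification. It passes from integrals over the data to integrals over the parameter by a formal Laplace inversion, and then uses analyticity. Formal Fourier transforms are a standard device (see Etingof, Kazhdan and Polishchuk, 2002), and Legendre duality between exponential families is studied by Letac (2021).

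## 3. The PLR and p-values of arbitrary statistics

### 3.1. Necessary conditions

Theorem 2 concerns weighted likelihoods. If $\mathrm{PLR}(\cdot,1)$ is the p-value of any continuously distributed statistic, then it is uniform under $H_0$. We require much less than this.

Call a smooth prior *calibrated* if it has an admissible size and if, along some sequence $n\to\infty$,
$$\Pr\big(\mathrm{PLR}(X,1)\le\alpha\mid\theta_0\big)=\alpha+o(n^{-2}) \tag{8}$$
for each $\alpha\in(0,1)$, locally uniformly in $\theta_0$. A prior satisfying the conditions of Theorem 2 is calibrated, with zero error.

Identify functions on $\Theta$ and on $M$ through $x=m(\theta)$, and define
$$L=V_{ij}\,\partial_{x_i}\partial_{x_j}=\partial_{\theta_i}\big(\kappa^{ij}\partial_{\theta_j}\,\cdot\,\big),\qquad b=\frac{\lambda_{13}}8+\frac{\lambda_{23}}{12}-\frac{\lambda_4}8,$$
$$L_2=\tfrac16\kappa_{ijk}\,\partial_{x_i}\partial_{x_j}\partial_{x_k}+\tfrac18\kappa_{ij}\kappa_{kl}\,\partial_{x_i}\partial_{x_j}\partial_{x_k}\partial_{x_l}.$$
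The operator $L$ is elliptic and symmetric with respect to $d\theta$. Up to a constant factor, $b$ is the Bartlett coefficient.

**Theorem 4.** *If a regular exponential family has a calibrated prior $q\,d\theta$, then*
$$Lq=0,\qquad Lb=0,\qquad \int L_2g\,d\Pi=0\quad\text{for all }g\in C_c^\infty .$$

The first equation is the known matching condition of Section 2.1. The second does not involve the prior, so it can exclude all smooth priors at once.

### 3.2. One-parameter families

**Corollary 1.** *For a regular exponential family with $d=1$ and a smooth prior, the following are equivalent.*

*(a) The prior has an admissible size and satisfies the conditions of Theorem 2.*

*(b) The prior is calibrated.*

*(c) Up to an affine change of the observation, one of two cases holds:*
- *the family is normal with known variance, and the prior is flat;*
- *the family is gamma with known shape and unknown rate $\tau$, and the prior is $(A+B/\tau)\,d\tau$ with $A,B\ge0$ not both zero.*

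So invariance of the family is necessary in dimension one, and by Section 2.3 in no other dimension. Even in dimension one the prior need not be the Haar prior.

Corollary 1 is a two-sided counterpart of Lindley's (1958) characterization of fiducial posteriors. For coincidences among frequentist two-sided p-values, see Bar-Lev, Bshouty and Letac (2002) and Bar-Lev and Hoessly (2026).

### 3.3. Gaussian graphical models

The model of a finite undirected graph consists of the laws $N(0,K^{-1})$ with $K_{uv}=0$ whenever $u\ne v$ are not adjacent. It is a regular exponential family. The graph is *chordal* if it has no chordless cycle of length four or more.

**Corollary 2.** *For a Gaussian graphical model, the following are equivalent.*

*(a) The graph is chordal.*

*(b) Some smooth prior with an admissible size satisfies the conditions of Theorem 2.*

*(c) Some smooth prior is calibrated.*

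*(d) The GLR is a pivot for some $n$ at which $X\in M$ almost surely.*

*If the graph contains an induced path on four vertices, the model is not invariant under any group acting transitively on $\Theta$.*

For example, every tree that is not a star gives an exact reconciliation outside the invariant frame.

Exact frequentist distribution theory for chordal graphs is classical (Lauritzen, 1996), and Letac and Massam (2007) describe the induced four-vertex path as the obstruction to homogeneity of the parameter cone. Chordality also characterizes rational maximum likelihood estimators (Améndola et al., 2024). The contribution of Corollary 2 is the equality with the PLR and the necessity of chordality for (b), (c) and (d).

## 4. Concluding discussion

The equality between the PLR and a p-value does not require an invariant model. In regular exponential families it is governed by the two volume identities (4), and a transitive group is one way of producing them.

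The necessity results are limited to regular exponential families and smooth priors. Within that class, two questions remain open. We do not know whether a pivotal GLR always admits a prior for which $\Psi$ can be taken to be the identity. Nor do we know whether, in every dimension, a family with a calibrated prior must have a pivotal GLR. Corollary 2 answers both positively for Gaussian graphical models.

## Appendix 1: Proofs of Theorem 1 and Remark 1

*Proof of Theorem 1.* We apply Fraser's pivotal argument at each step. Under $\theta_0$, assumption 1 and induction on $j$ show that $(u_1,a_1,\dots,u_r,a_r)$ has density $\prod_jf_j$. Given $a=a(x_0)$, the $u_j$ are therefore independent, with laws
$$W_j(du)\propto f_j(u,a_j|a_{<j})\,H_j^l(du).$$
So the right side of (3) is the probability under $\bigotimes_jW_j$ of the event
$$T(x_0)\le\zeta\prod_jf_j(u_j,a_j|a_{<j}).$$

Now fix $x_0$ and draw $\theta$ from the posterior. By assumption 2, the $\theta_j$ are independent, with laws proportional to $f_j(u_j,a_j|a_{<j})\Pi_j(d\theta_j)$. By assumption 3, $\gamma_j$ sends $\Pi_j$ to a right Haar measure. Inversion sends this to a left Haar measure, and right multiplication by $g_j$ only rescales a left Haar measure. Hence $u_j$ has posterior law $W_j$. By assumption 2 again, the event in (1) is the event displayed above. ∎

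*Proof of Remark 1.* A transformation that leaves the family invariant preserves Kullback–Leibler divergences. The induced bijection $\bar g$ of $\Theta$ thus satisfies
$$D(m(\bar g\theta),\bar g\theta')=D(m(\theta),\theta').$$
Subtracting this identity at two values $\theta^1,\theta^2$ of $\theta$ shows that $\langle m(\bar g\theta^1)-m(\bar g\theta^2),\bar g\theta'\rangle$ is affine in $\theta'$. These differences of means span $\mathbb R^d$, so $\bar g$ is affine. The identity then shows that $\kappa\circ\bar g-\kappa$ is affine. Hence $\lambda_{13}\circ\bar g=\lambda_{13}$. ∎

## Appendix 2: Tools for exponential families

We use standard facts about regular families (Barndorff-Nielsen, 1978, Chapter 9). The function $D$ is real analytic and strictly convex in each argument. It vanishes only at $x=m(\theta)$, and
$$\nabla_xD=\hat\theta(x)-\theta,\qquad\nabla_\theta D=m(\theta)-x.$$
The sets $\{\theta:D(x,\theta)\le\rho\}$ are compact in $\Theta$. In particular, the flat prior has proper posteriors. By convexity, $\{x:D(x,\theta)\le\rho\}$ shrinks to $m(\theta)$ as $\rho\to0$, locally uniformly in $\theta$. Under the identification $x=m(\theta)$, we have $d\theta=J^2dx$.

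Let $F_x$ be the posterior distribution function of $D(x,\theta)$, and let $G_\theta$ be the sampling distribution function of $D(X,\theta)$. With $\rho=D(x_0,\theta_0)+n^{-1}\log\zeta$,
$$\mathrm{PLR}(x_0,\zeta)=F_{x_0}(\rho),\qquad\Pr\big(\mathrm{GLR}(x_0)\le\zeta\,\mathrm{GLR}(X)\mid\theta_0\big)=G_{\theta_0}(\rho). \tag{9}$$

**Lemma 1.** *Let $C_d=(2\pi)^{d/2}/\Gamma(d/2)$. For smooth $u$,*
$$\int_{D(x,\theta)\le\rho}u\,d\theta=C_dJ(x)\int_0^\rho r^{d/2-1}S_ru(x)\,dr,$$
*where $(x,\sigma)\mapsto S_{\sigma^2/2}u(x)$ is smooth on $M\times\mathbb R$, and analytic if $u$ is. The Taylor coefficients of $S_ru$ at $r=0$ are differential operators applied to $u$. Locally uniformly in $x$,*
$$S_ru=u+\frac rd\,(Lu+2bu)+O(r^2). \tag{10}$$

*Proof.* For a unit vector $\omega$, put $\sigma=\operatorname{sign}(s)\sqrt{2D(x,\hat\theta(x)+s\omega)}$. This is $s$ times a positive analytic function. It has a positive derivative in $s$, and it maps onto $\mathbb R$ because the sublevel sets are compact. Its inverse $s(x,\sigma,\omega)$ is therefore analytic. Polar coordinates give the formula, with
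$$S_{\sigma^2/2}u(x)=\frac{2^{d/2-1}}{C_dJ(x)}\int_{|\omega|=1}u(\hat\theta(x)+s\omega)\,(s/\sigma)^{d-1}\,\partial_\sigma s\;d\omega .$$
The right side is even in $\sigma$, since $s(x,-\sigma,-\omega)=-s(x,\sigma,\omega)$. This proves everything except the coefficients in (10).

These follow by Watson's lemma from the usual Laplace expansion over a neighbourhood of $\hat\theta(x)$:
$$\Big(\frac t{2\pi}\Big)^{d/2}\int e^{-tD}u\,d\theta=J\Big[u+\frac1t\Big(\tfrac12\kappa^{ij}u_{ij}-\tfrac12\kappa^{ij}\kappa_{ijk}\kappa^{kl}u_l+bu\Big)+O(t^{-2})\Big].$$
Here the subscripts on $u$ denote $\theta$-derivatives, and the coefficient of $1/t$ inside the brackets is $Lu/2+bu$. ∎

For admissible $n$, put $N_n(x)=\int e^{-nD(x,\theta)}\Pi(d\theta)$. Up to an analytic factor this is a Laplace transform that is finite on an open set, so it is analytic. By Lemma 1,
$$dF_x(r)=\frac{C_dJ(x)}{N_n(x)}\,r^{d/2-1}e^{-nr}S_rq(x)\,dr. \tag{11}$$
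Thus $F_x$ is continuous, strictly increasing and less than 1 on $[0,\infty)$.

For $g\in C_c^\infty$, the posterior mean of $g(\theta)$ given $D(x,\theta)=r$ is
$$k(x,r)=\frac{S_r(gq)}{S_rq}=g+rk_1+r^2k_2+O(r^3),\qquad k_1=\frac{L(gq)-gLq}{d\cdot q}. \tag{12}$$
The functions $k_1,k_2$ are smooth, free of $n$, and supported in the support of $g$.

Let $Q_n(dx)=\int\Pr(X\in dx\mid\theta)\Pi(d\theta)$. It is locally finite on $M$, because $N_n$ is locally bounded. For $\chi\in C_c^\infty(M)$ and any measurable radius $\rho(x)$, Fubini's theorem gives
$$\int g(\theta)\,\mathsf E_\theta\big[\chi(X)\mathbf 1\{D(X,\theta)\le\rho(X)\}\big]\,\Pi(d\theta)=\int\chi(x)\int_0^{\rho(x)}k(x,r)\,dF_x(r)\,Q_n(dx). \tag{13}$$
Recovering coverage probabilities from such averages is the idea of Bickel and Ghosh (1990).

Next, let $A_tu$ and $B_tu$ be the Laplace expansions, as $t\to\infty$, of
$$\Big(\frac t{2\pi}\Big)^{d/2}\int e^{-tD(x,\theta)}u(x)\,dx\qquad\text{and}\qquad\Big(\frac t{2\pi}\Big)^{d/2}\int e^{-tD(x,\theta)}u(\theta)\,d\theta ,$$
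each integral being restricted to a neighbourhood of the zero of $D$. Then $A_t$ and $B_t$ are formal series in $1/t$ whose coefficients are differential operators. Their leading terms are multiplication by $1/J$ and by $J$.

**Lemma 2.** *$B_{-t}A_t$ is multiplication by a series $\gamma(t)=1+O(1/t)$ with constant coefficients.*

*Proof.* Laplace expansions may be differentiated termwise in a parameter. Differentiation under the integral gives the identities on the left below, and integration by parts gives those on the right:
$$A_t\,x_i=(x_i+t^{-1}\partial_{\theta_i})A_t,\qquad A_t(\theta_i-t^{-1}\partial_{x_i})=\theta_iA_t,$$
$$B_t\,\theta_i=(\theta_i+t^{-1}\partial_{x_i})B_t,\qquad B_t(x_i-t^{-1}\partial_{\theta_i})=x_iB_t .$$
Here $x_i$ and $\theta_i$ act by multiplication. Replace $t$ by $-t$ in the second line. It follows that $B_{-t}A_t$ commutes with every $x_i$ and with every $\theta_i-t^{-1}\partial_{x_i}$.

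A differential operator that commutes with all the $x_i$ is a multiplication operator. So $B_{-t}A_t$ commutes with $\theta_i$, and hence with $\partial_{x_i}$. Its coefficients are therefore constant. ∎

**Lemma 3.** *(i) Suppose that $X\in M$ almost surely and that the GLR is a pivot at size $n$. Then the first identity in (4) holds for some $v$, and $c_n:=\int e^{-n\rho}dv(\rho)$ is finite.*

*(ii) Suppose that the first identity in (4) holds. At every size $n$ with $c_n<\infty$, the mean $X$ has density $e^{-nD(x,\theta)}J(x)/c_n$ on $M$. Moreover $dG_\theta=e^{-n\rho}dv/c_n$, and $G_\theta$ is continuous and strictly increasing on $[0,\infty)$.*

*Proof.* (i) We use the averaging argument for uniformly distributed measures (Christensen, 1970). The law of $X$ is $e^{-nD(x,\theta)}\nu(dx)$, with $\nu$ locally finite on $M$ and free of $\theta$. By the pivot property,
$$w(\rho):=\nu\{D(\cdot,\theta)\le\rho\}=\int_{[0,\rho]}e^{nr}dG_\theta(r)$$
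is free of $\theta$. For $g\in C_c^\infty$ and $\rho\to0$, Fubini's theorem and Lemma 1 give
$$w(\rho)\int g\,d\theta=\int\nu(dx)\int_{D(x,\theta)\le\rho}g\,d\theta=\frac{2C_d}d\,\rho^{d/2}\Big(\int gJ\,d\nu+o(1)\Big).$$
So $w(\rho)\rho^{-d/2}$ has a finite limit, and $J\nu$ is a constant multiple of $d\theta=J^2dx$. Thus $\nu$ is a positive multiple of $J\,dx$, which proves (i).

(ii) We have $\int e^{-nD(x,\theta)}J\,dx=c_n$ for every $\theta$. Hence the proposed density has the same moment generating function as $X$ near the origin, and it is the density of $X$. The formula for $G_\theta$ follows.

Level sets of $D(\cdot,\theta)$ are Lebesgue null, so $G_\theta$ is continuous. Its support is the closure of the range of $D(\cdot,\theta)$, which is an interval starting at 0. This support is free of $\theta$, and it is unbounded because $D(x,\cdot)$ is unbounded. ∎

**Lemma 4.** *Let $n$ be admissible for a smooth prior, and let $\Psi$ be an increasing homeomorphism of $[0,1]$. Suppose that $F_x(\rho)=\Psi(G_\theta(\rho))$ whenever $D(x,\theta)=\rho$. Then the Taylor series of $F_x(\sigma^2/2)$ at $\sigma=0^+$ is free of $x$. If $q$ is analytic, there is one function $F$ with $F_x=F=\Psi\circ G_\theta$ for all $x$ and $\theta$.*

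*Proof.* By (11), the function $\Phi(x,\sigma)=F_x(\sigma^2/2)$, $\sigma\ge0$, extends smoothly to $M\times\mathbb R$. The extension is analytic if $q$ is. Let $\Phi_j(x)$ be its Taylor coefficients in $\sigma$ at 0, so that $\Phi_0=0$.

Fix $y\in M$ and a direction $e$. For small $\sigma>0$, the line $y+\mathbb Re$ meets $\{D(\cdot,\hat\theta(y))=\sigma^2/2\}$ at two points, and both tend to $y$ as $\sigma\to0$. By hypothesis, $\Phi(\cdot,\sigma)$ has the same value at these points. Rolle's theorem gives $y_\sigma\to y$ with $\partial_e\Phi(y_\sigma,\sigma)=0$.

If $\Phi_0,\dots,\Phi_{j-1}$ are constant, then $\partial_e\Phi(x,\sigma)=\sigma^j(\partial_e\Phi_j(x)+O(\sigma))$ locally uniformly. Hence $\partial_e\Phi_j(y)=0$. By induction, all the $\Phi_j$ are constant.

If $q$ is analytic, it follows that $F_x=F$ for all $x$. Then $F=\Psi\circ G_\theta$ on the range of $D(\cdot,\theta)$. This range has the form $[0,\rho^*)$, since a strictly convex function has no maximum on an open set. As $\rho\uparrow\rho^*$ we have $G_\theta(\rho)\to1$, so $F(\rho)\to1$. This forces $\rho^*=\infty$. ∎

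## Appendix 3: Proofs of Theorems 2 and 3

*Proof of Theorem 2.*

**(a) implies (c).** We proceed in three steps.

*Step 1: the weight.* Write $T(x)=\ell(x)e^{-nD(x,\theta_0)}$, where $\ell>0$ is free of $\theta_0$, and let $y=m(\theta_0)$. At $x_0=y$ the PLR is 0, so $T(X)<\ell(y)$ almost surely. At any other $x_0$ the PLR is positive, so $T(x_0)\le T(X)$ with positive probability. Hence $T(x_0)<\ell(y)$, which gives
$$\log\ell(x_0)-\log\ell(y)\le nD(x_0,\hat\theta(y))\qquad\text{for all }x_0,y\in M.$$
The right side is locally $O(|x_0-y|^2)$. Exchanging $x_0$ and $y$ shows that $\log\ell$ has zero derivative, so $\ell$ is constant. By (9), the hypothesis of Lemma 4 holds with $\Psi$ the identity.

*Step 2: the prior is analytic.* Fix $x_*\in M$ and put $F=F_{x_*}$. By Lemma 4, $F_x(\rho)-F(\rho)$ vanishes to infinite order at $\rho=0$, locally uniformly in $x$. The same holds for $G_\theta(\rho)-F(\rho)$, because $G_\theta(\rho)=F_x(\rho)$ for some $x$ near $m(\theta)$.

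Apply (13) with a small constant radius $\rho$ and with $\chi=1$ near the support of $g$. By (12),
$$F(\rho)\int g\,d\Pi=F(\rho)\int g\,dQ_n+\Big(\int_0^\rho r\,dF(r)\Big)\int k_1\,dQ_n+O(\rho^2F(\rho)).$$
Here $F(\rho)\asymp\rho^{d/2}$ and $\int_0^\rho r\,dF\asymp\rho F(\rho)$. The leading order gives $Q_n=\Pi$. The next order then gives
$$0=\int k_1\,d\Pi=-\frac1d\int g\,Lq\,d\theta .$$
So $Lq=0$. Solutions of an elliptic equation with analytic coefficients are analytic, and hence $q$ is analytic.

*Step 3: the volumes.* Lemma 4 now gives $F_x=F=G_\theta$ for all $x$ and $\theta$. Lemma 3 gives the first identity in (4), together with
$$dF=e^{-n\rho}dv/c_n,\qquad Q_n=N_nJ\,dx/c_n .$$
Since $Q_n=\Pi=qJ^2dx$, continuity yields $N_n=c_nqJ$ everywhere. Finally,
$$\Pi\{D(x,\cdot)\le\rho\}=N_n(x)\int_0^\rho e^{nr}dF(r)=q\,J\,v(\rho).$$

**(c) implies (b) and (d).** Let $n$ be admissible. The second identity in (4) gives $N_n=c_nqJ$. So $c_n<\infty$ and $dF_x=e^{-n\rho}dv/c_n$. By Lemma 3(ii), $G_\theta=F_x$ and $Q_n=N_nJ\,dx/c_n=\Pi$. The first equality gives (b), by (9), and the pivot property. The second is (5).

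**(b) implies (a).** Take $f(x)=1/p(x|\hat\theta(x))$.

**(d) implies (c).** Lemma 3 gives the first identity in (4) and the density of $X$. As in Step 3, (5) gives $N_n=c_nqJ$ for every admissible $n$. The two sides of the second identity in (4) thus define measures on $[0,\infty)$ whose Laplace transforms are finite and equal at all large integers. They coincide, by uniqueness in the Hausdorff moment problem for the variable $e^{-\rho}$. ∎

*Proof of Theorem 3.* Suppose that (6) holds at $\zeta=1$. By (9), Lemma 4 applies with the analytic density $q=1$. So $G_\theta=\Psi^{-1}\circ F$ is free of $\theta$.

Conversely, suppose that the GLR is a pivot. By Lemma 3, $\int e^{-tD(x,\theta)}J\,dx$ is finite and free of $\theta$ for all real $t\ge n$. The part of this integral outside a neighbourhood of $m(\theta)$ is exponentially small in $t$. Hence $A_tJ$ is a series $c(t)=1+O(1/t)$ with constant coefficients. Lemma 2 gives $c(t)B_{-t}1=\gamma(t)J$, that is,
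$$\frac{B_t1}{J}=\frac{\gamma(-t)}{c(-t)}.$$

By Lemma 1 and Watson's lemma, the coefficients on the left are fixed nonzero multiples of the Taylor coefficients of $S_r1(x)$ at $r=0$. These are therefore free of $x$. Since $S_{\sigma^2/2}1(x)$ is analytic in $\sigma\in\mathbb R$, the function $S_r1(x)$ is free of $x$ for every $r\ge0$. By (11), $F_x$ is one function $F$.

Both $F$ and $G=G_\theta$ are increasing homeomorphisms from $[0,\infty)$ onto $[0,1)$, and both vanish on $(-\infty,0]$. Put $\Psi=F\circ G^{-1}$ and $\Psi(1)=1$. Then (9) gives (6). ∎

## Appendix 4: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Fix an admissible size $n_0$.

*Step 1: expansion of $Q_n$.* We claim that, for $h\in C_c^\infty(M)$,
$$\int h\,dQ_n=\int\Big(h+\frac{Lh}{2n}+\frac{L_2h}{n^2}\Big)d\Pi+O(n^{-5/2}). \tag{14}$$
Extend $h$ by zero and expand it to order four at $m(\theta)$. The moments of a sample mean give
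$$\mathsf E_\theta h(X)=h+\frac{Lh}{2n}+\frac{L_2h}{n^2}+O(n^{-5/2}),$$
uniformly for $\theta$ in a compact set.

To control the other values of $\theta$, enclose the support of $h$ in a polytope with vertices $x^i\in M$. Fix $\theta_*$ and put $C=\max_iD(x^i,\theta_*)$. The log-likelihood ratio $n(D(X,\theta_*)-D(X,\theta))$ is affine in $X$, so
$$\Pr(X\in\operatorname{supp}h\mid\theta)\le\sum_ie^{n(C-D(x^i,\theta))}.$$
Outside the compact set $\bigcup_i\{D(x^i,\cdot)\le C+1\}$, this is at most $e^{-(n-n_0)}\sum_ie^{n_0(C-D(x^i,\theta))}$. The last sum is $\Pi$-integrable. This proves (14).

*Step 2: posterior quantiles.* Put $w=(Lq/q+2b)/d$. By (10) and (11), the posterior density of $z=nD$ is
$$\frac{z^{d/2-1}e^{-z}}{\Gamma(d/2)}\Big(1+\frac{w(x)}n\Big(z-\frac d2\Big)+O(n^{-2})\Big),$$
uniformly for bounded $z$ and for $x$ in a compact set. In computing the normalizing constant, the region $D\ge1$ is negligible, since it contributes at most $e^{-(n-n_0)}N_{n_0}(x)$.

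Up to a factor $1+O(n^{-2})$, this is the density of $(1+w/n)Z$, where $Z$ is gamma with shape $d/2$ and unit rate. Let $z_\alpha$ be the $\alpha$-quantile of $Z$, and put
$$I_j(\alpha)=\int_0^\alpha z_u^j\,du,\qquad\rho_n(x)=F_x^{-1}(\alpha).$$
It follows that $n\rho_n=(1+w/n)z_\alpha+O(n^{-2})$, and that for $j=1,2$
$$\int_0^{\rho_n}r^j\,dF_x(r)=n^{-j}\big((1+w/n)^jI_j(\alpha)+O(n^{-2})\big).$$
By (12), locally uniformly in $x$,
$$\int_0^{\rho_n}k(x,r)\,dF_x(r)=\alpha g+\frac{I_1k_1}n+\frac{I_1wk_1+I_2k_2}{n^2}+O(n^{-3}). \tag{15}$$

*Step 3: coverage.* The event $\mathrm{PLR}(X,1)\le\alpha$ is $D(X,\theta_0)\le\rho_n(X)$. Use (13) with $0\le\chi\le1$ and $\chi=1$ near the support of $g$. By Markov's inequality for sixth moments, removing $\chi$ from the left side changes it by $O(n^{-3})$. Inserting (15) and then (14), we obtain
$$\begin{aligned}
\int g(\theta_0)\big[\Pr(\mathrm{PLR}(X,1)\le\alpha\mid\theta_0)-\alpha\big]\Pi(d\theta_0)
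&=\frac1n\int\Big(\frac\alpha2Lg+I_1k_1\Big)d\Pi\\
&\quad+\frac1{n^2}\int\Big(\alpha L_2g+I_1\big(\tfrac12Lk_1+wk_1\big)+I_2k_2\Big)d\Pi+O(n^{-5/2}).
\end{aligned}$$
By (8), both integrals on the right vanish for every $\alpha$. The functions $\alpha,I_1,I_2$ are linearly independent, since their derivatives are $1,z_\alpha,z_\alpha^2$. Hence
$$\int Lg\,d\Pi=0,\qquad\int L_2g\,d\Pi=0,\qquad\int\big(\tfrac12Lk_1+wk_1\big)d\Pi=0 .$$

The first relation, valid for all $g$, gives $Lq=0$. Then $\int Lk_1\,d\Pi=0$, $w=2b/d$ and $k_1=L(gq)/(d\cdot q)$. The third relation becomes $\int b\,L(gq)\,d\theta=0$ for all $g$, so $Lb=0$. ∎

*Proof of Corollary 1.* We have already seen that (a) implies (b).

Assume (b), and let primes denote $x$-derivatives. The equation $Lq=0$ says that $q$ is affine in $x$. We have
$$\Pi=q\,dx/V,\qquad L_2g=\tfrac16VV'g'''+\tfrac18V^2g'''',\qquad b=\frac{V'^2}{12V}-\frac{V''}8 .$$
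Integrating by parts in $\int L_2g\,d\Pi=0$ gives
$$0=-\tfrac16(V'q)'''+\tfrac18(Vq)''''=-\tfrac1{24}\,qV'''' .$$
So $V$ is a polynomial of degree at most three. Now $b''=0$ shows that $V'^2/V$ is affine, so every complex root of $V$ is multiple. Hence $V$ is a constant, $c(x-a)^2$ or $c(x-a)^3$.

By regularity, $D(x,\hat\theta(y))=\int_x^y(s-x)\,ds/V(s)$ tends to infinity at both ends of $M$. A finite end must therefore be a root of $V$, and at least one end is infinite. The integral converges at an infinite end when $V$ is cubic, which excludes that case.

The variance function determines the family. The remaining cases are thus the normal family, with $M=\mathbb R$, and the gamma family, with $M=(0,\infty)$ after an affine change. The positive affine functions on these intervals give exactly the priors in (c).

Assume (c). The Haar priors, $q=1$ for the normal family and $q=x$ for the gamma family, satisfy (2) by Theorem 1. Hence they satisfy (4). Moreover,
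$$\int_{D(x,\theta)\le\rho}(m(\theta)-x)\,d\theta=\int_{D(x,\theta)\le\rho}\partial_\theta D\,d\theta=0 .$$
So for every affine $q$, the mass $\Pi\{D(x,\cdot)\le\rho\}$ is $q(x)$ times the length of this interval. All positive affine $q$ therefore have proper posteriors and satisfy (4), with the same $v$. This is (a). ∎

## Appendix 5: Proof of Corollary 2

**Chordal graphs.** The vertices of a chordal graph can be ordered so that the earlier neighbours of each vertex form a clique. The graphical model is then the Gaussian recursive regression of each variable on its earlier neighbours, and $(\beta_j,\sigma_j)_j\mapsto K$ is a diffeomorphism onto the parameter cone (Wermuth, 1980; Lauritzen, 1996). So (7) is a smooth prior.

Let $n$ be at least the number of vertices. Then the sample has full rank almost surely, and every $x\in M$ comes from a sample of full rank. By Section 2.3, $n$ is admissible and condition (a) of Theorem 2 holds. Thus (a) implies (b), and (b) implies (c) and (d) by Theorem 2.

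Condition (c) gives $Lb\equiv0$, by Theorem 4. Under (d), the proof of Theorem 3 shows that $S_r1$ is free of $x$, so $b$ is constant by (10). It remains to show that $Lb\equiv0$ forces chordality, and to prove the last assertion.

**Step 1: a formula for $b$.** Consider the Gaussian model whose concentration matrices range over the positive definite part of a linear space $\mathcal K\ni I$ of symmetric matrices. Let $(E_i)$ be a basis of $\mathcal K$ that is orthonormal for the trace inner product. Let $P$ be the orthogonal projection onto $\mathcal K$, and put $C=\sum_iE_i^2$.

Expanding $\kappa=-\frac12\log\det(I-\sum_i\theta_iE_i)$ at 0 gives
$$\kappa_{ij}=\tfrac12\delta_{ij},\qquad\kappa_{ijk}=\operatorname{tr}(E_iE_jE_k),\qquad\kappa_{ijkl}=\operatorname{tr}(E_iE_jE_kE_l+E_iE_jE_lE_k+E_iE_kE_jE_l).$$
Hence, at $K=I$, we have $\lambda_{13}=8\|PC\|^2$ and
$$b=-\|C-PC\|^2-\frac12\sum_{i,j}\operatorname{tr}(E_iE_jE_iE_j)+\frac23\sum_{i,j,k}\big(\operatorname{tr}(E_iE_jE_k)\big)^2. \tag{16}$$
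A linear change of the observation replaces $\mathcal K$ by a congruent space $R\mathcal KR^\top$, and it preserves $b$, $\lambda_{13}$ and $L$.

**Step 2: moving along an edge.** Write $y\odot z=(yz^\top+zy^\top)/\sqrt2$. The space $\mathcal K$ of a graph has an orthonormal basis made of the $e_ie_i^\top$ and, for the edges $ij$, the $e_i\odot e_j$.

Fix an edge $uv$. Let $W_u$ be the set of vertices other than $u,v$ that are adjacent to $u$ but not to $v$, and define $W_v$ symmetrically. Call $e_u\odot e_w$, $w\in W_u$, a basis element of type $u$, and define type $v$ likewise. The remaining basis elements span a space $\mathcal K_0$. This space is invariant under congruence by any invertible map of the plane $\langle e_u,e_v\rangle$, extended by the identity on the other coordinates.

For $|s|<1$, the covariance $\Sigma_s=I+s(e_ue_v^\top+e_ve_u^\top)$ belongs to the model. Congruence by $\Sigma_s^{1/2}$ carries $\Sigma_s^{-1}$ to $I$. The vectors $f_u=\Sigma_s^{1/2}e_u$ and $f_v=\Sigma_s^{1/2}e_v$ are unit vectors of the plane, with inner product $s$. We get an orthonormal basis of the transformed space by keeping the basis of $\mathcal K_0$ and replacing $e_u,e_v$ by $f_u,f_v$ in the elements of types $u$ and $v$.

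In this basis, $C$ is diagonal and free of $s$ outside its $\{u,v\}$ block. That block is
$$c\,I_2+\tfrac12|W_u|\,f_uf_u^\top+\tfrac12|W_v|\,f_vf_v^\top,$$
with $c$ free of $s$. So $PC=C$, and
$$\lambda_{13}(\Sigma_s)=\lambda_{13}(I)+4|W_u||W_v|\,s^2 .$$
If $uv$ is the middle edge of an induced four-vertex path, then $W_u$ and $W_v$ are both nonempty. Remark 1 then proves the last assertion of the corollary.

Now consider either sum in (16). The terms with no factor of type $v$ have a total free of $s$, because a rotation of the plane carries $f_u$ to $e_u$ and preserves $\mathcal K_0$. The same holds for the terms with no factor of type $u$, and for those with neither. By inclusion–exclusion, only the terms containing both types can make the sum vary.

Let $E=f_u\odot e_w$ and $E'=f_v\odot e_{w'}$, with $w\in W_u$ and $w'\in W_v$. Since $w\ne w'$, we have $EE'=\frac s2e_we_{w'}^\top$. Therefore $\operatorname{tr}(EE'EE')=0$. For a third basis element $E''$, the trace $\operatorname{tr}(EE'E'')$ equals $s/(2\sqrt2)$ if $E''=e_w\odot e_{w'}$, and 0 otherwise. Each such triple occurs in six orders. Hence
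$$b(\Sigma_s)=b(I)+\tfrac12\,c_{uv}\,s^2, \tag{17}$$
where $c_{uv}$ is the number of edges between $W_u$ and $W_v$. This is the number of chordless four-cycles through $uv$.

**Step 3: four-cycles.** Take as mean coordinates the $\Sigma_{ii}$ and the $\Sigma_{uv}$ for edges $uv$. At the identity, $V$ is diagonal in these coordinates, with entries 2 and 1 respectively. The function $b$ is constant on diagonal covariances, because diagonal congruences preserve $\mathcal K$. So (17) gives
$$Lb(I)=\sum_{uv}c_{uv}=4\times\#\{\text{chordless four-cycles}\}. \tag{18}$$
Thus $Lb\equiv0$ excludes chordless four-cycles.

**Step 4: longer cycles.** Suppose that $Lb\equiv0$ and that $u,v,w_1,\dots,w_{k-2}$ is a chordless cycle of length $k\ge5$. For $\varepsilon\ne0$, let $R_\varepsilon$ send $e_v$ to $e_u+\varepsilon e_v$ and fix the other coordinate vectors. Then $Lb\equiv0$ in the model of $R_\varepsilon\mathcal KR_\varepsilon^\top$.

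This space has a basis made of the basis of $\mathcal K_0$, the elements $e_u\odot e_w$ for $w\in W_u$, and the elements $(e_u+\varepsilon e_v)\odot e_w$ for $w\in W_v$. As $\varepsilon\to0$, this basis converges to the standard basis of the graph in which each edge $vw$, $w\in W_v$, is replaced by $uw$. This operation on graphs is that of Kelmans (1981).

The value $Lb(K)$ is a polynomial in finitely many derivatives of $\kappa$ and in the entries of $(\kappa^{ij})$. It is therefore continuous in the basis and in $K$. Every positive definite element of the limit space is a limit of positive definite elements of the spaces $R_\varepsilon\mathcal KR_\varepsilon^\top$. Hence $Lb\equiv0$ for the new graph too.

In the new graph, $u,w_1,\dots,w_{k-2}$ is a chordless cycle of length $k-1$. Repeating the operation, we reach a graph with $Lb\equiv0$ and a chordless four-cycle, which contradicts (18). The original graph is therefore chordal. ∎
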